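\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\cI}{\mathcal{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Conditions for False Discovery Rate Control by the Benjamini--Hochberg Procedure in Two-Sided $t$-Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Benjamini--Hochberg (BH) procedure is now known to exceed its nominal false discovery rate (FDR), at every level, for some correlated two-sided $z$-tests. We show that two-sided $t$-tests with a common variance estimate behave differently. Consider $d$ such tests with $\nu$ degrees of freedom and correlations $\rho_{ij}$, and let $t_\nu(u)$ be the two-sided critical value at level $u$. We prove that BH satisfies the classical bound $\FDR\le\pi_0\alpha$ for every mean vector if and only if
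$\max_{i\ne j}|\rho_{ij}|\le t_\nu(\alpha)\,t_\nu\{(d-1)\alpha/d\}/\nu$.
Both statements are equivalent to a censored form of the Positive Tail Dependence Under the Null (PTDN) condition of Ghosh and Sarkar. In particular, when $t_\nu(\alpha)^2\ge\nu$, unmodified BH controls the FDR for every correlation matrix in every dimension. Beyond this threshold we give an explicit FDR bound that does not depend on $d$. A matching construction determines the worst-case FDR up to an absolute constant whenever $t_\nu(\alpha)^2\ge\nu/4$, and shows that universal control breaks down at $\nu\sim2\log_2(1/\alpha)$ as $\alpha\to0$. Finally, a simple screening rule restores exact control for all $\nu$ and $\alpha$, for any family of $t$- and $F$-tests in a normal linear model.
\end{abstract}

\section{Introduction}\label{sec:intro}

The procedure of \citet{BH1995}, referred to as BH, is the standard method for controlling the false discovery rate (FDR). Applied at level $\alpha$, it has FDR at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true null hypotheses, if the $p$-values are independent or positively regression dependent on the nulls (PRDS); see \citet{BY2001} and \citet{Sarkar2002}. Under arbitrary dependence among $d$ tests, the bound must be multiplied by $\sum_{k\le d}1/k$. Two-sided $z$- and $t$-tests of correlated Gaussian means are not PRDS in general. BH was nevertheless long believed to be valid for them \citep{ReinerBenaim2007,Benjamini2010,SarkarZhang2025}.

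For $z$-tests, \citet{Dobriban2026} disproved this belief. \citet{Lei2026} then showed that it fails at every level, and that the worst-case FDR is at least of order $\alpha\sqrt{\log(1/\alpha)}$. Subsequent work on $z$-tests includes upper bounds for the FDR \citep{ShangGuo2026,Wei2026} and exact inequalities under the global null \citep{Zhang2026}.

Less is known about $t$-tests, which are the tests used in a linear model with unknown error variance. BH is valid when their numerators are uncorrelated \citep{BY2001}. For correlated numerators, exact control has been obtained by changing the procedure, through conditional calibration \citep{FithianLei2022} or through shifted $p$-values \citep{SarkarZhang2025,GhoshSarkar2025}. The shifts are designed to produce \emph{Positive Tail Dependence Under the Null} (PTDN). \citet{GhoshSarkar2026} proposed PTDN as the dependence notion best suited to BH and used it to bound the FDR of BH itself. Their bound exceeds $\pi_0\alpha$ as soon as a null coordinate is correlated with another coordinate.

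This leaves two questions. When is the original BH procedure valid for correlated two-sided $t$-tests? Is PTDN only sufficient for its validity, or also necessary? This paper answers both. Write $t_\nu(u)$ for the two-sided level-$u$ critical value of Student's distribution with $\nu$ degrees of freedom.

First, Theorem~\ref{thm:main} shows that $\FDR_{\BH}\le\pi_0\alpha$ for every mean vector if and only if the correlations satisfy
\begin{equation}\label{eq:condition}
\max_{i\ne j}|\rho_{ij}|\ \le\ \frac{t_\nu(\alpha)\;t_\nu\{(d-1)\alpha/d\}}{\nu}.
\end{equation}
This holds exactly when the unshifted $p$-values satisfy PTDN over the range that BH uses. The condition involves neither the signs of the correlations nor the conditional variances. Consequently, the conjecture that fails at every level for $z$-tests is true for $t$-tests whenever $t_\nu(\alpha)^2\ge\nu$. This covers all sufficiently small levels for each $\nu$; it covers $\nu\le5$ at $\alpha=0.05$ and $\nu\le10$ at $\alpha=0.01$.

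Second, we quantify what happens when \eqref{eq:condition} fails. Theorem~\ref{thm:upper} replaces the harmonic factor by an explicit factor that is free of $d$. Theorem~\ref{thm:worst} shows that, with $z=t_\nu(\alpha)$, the worst-case FDR has the exact order
\[
\alpha\left\{1+z\,(1-z^2/\nu)_+^2\right\}
\]
whenever $z^2\ge\nu/4$. Thus $z^2=\nu$ is also, asymptotically, the threshold for the weaker requirement $\FDR\le\alpha$.

Third, Theorem~\ref{thm:screen} gives a procedure for arbitrary $\nu$ and $\alpha$. BH controls the FDR under every correlation matrix once it is allowed to reject only statistics of absolute value at least $\sqrt\nu$. Bounds on the correlations lower this floor, and the result extends to overlapping $F$-tests.

Several ingredients come from earlier work. We condition on the statistic that \citet{FithianLei2022} use for multivariate $t$-statistics. It is well known that a common denominator creates tail dependence even under negative correlation \citep{Embrechts2002}, and the one-sided Simes test for correlated $t$-statistics was studied by \citet{Block2013} and \citet{GouTamhane2018}. Our lower-bound construction follows the idea of \citet{Dobriban2026} and \citet{Lei2026} of letting the non-null statistics move against a common factor. The new observation is that, above an explicit threshold, every $t$-statistic is a monotone function of a null one along each conditional path, whatever the means are, and that this threshold is exact.

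Section~\ref{sec:machinery} sets up the problem and proves two lemmas. Section~\ref{sec:exact} contains the characterization, Section~\ref{sec:bounds} the bounds, and Section~\ref{sec:screen} the screened procedure. Section~\ref{sec:numerical} evaluates the results numerically, and Section~\ref{sec:discussion} discusses what remains open.

\section{Tail dependence of two-sided $t$-statistics}\label{sec:machinery}

\subsection{Setting and earlier results}

Let
\[
\bs X\sim N_d(\bs\mu,\sigma^2\bs\Sigma),\qquad V\sim\sigma^2\chi^2_\nu,\qquad V\perp\bs X,
\]
where $\nu\ge1$ is an integer and $\bs\Sigma=(\rho_{ij})$ is a correlation matrix, possibly singular. We test $H_i:\mu_i=0$ against $\mu_i\ne0$ using $T_i=X_i/\sqrt{V/\nu}$ and its two-sided $p$-value $P_i$. Let $\cI_0$ be the set of true nulls and $\pi_0=|\cI_0|/d$. By scale invariance we take $\sigma=1$. With $c(u)=t_\nu(u)/\sqrt\nu$,
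\[
P_i\le u\quad\Longleftrightarrow\quad Q_i:=|X_i|/\sqrt V\ge c(u).
\]

Fix $\alpha\in(0,1)$ and put $\alpha_k=k\alpha/d$. BH rejects the hypotheses with $P_i\le\alpha_R$, where $R=\max\{k:P_{(k)}\le\alpha_k\}$, and rejects nothing if there is no such $k$. Let $R(\bs P_{-i})$ be the number of rejections of the step-up test applied to $\bs P_{-i}$ with constants $\alpha_2,\dots,\alpha_d$, and let
\[
\bar h_{ik}(u)=\Prb\{R(\bs P_{-i})\ge k\mid P_i\le u\}.
\]
BH rejects $H_i$ and makes $k$ rejections exactly when $P_i\le\alpha_k$ and $R(\bs P_{-i})=k-1$. This gives the familiar leave-one-out formula \citep{BY2001,Sarkar2002}
\begin{align}
\FDR_{\BH}&=\sum_{i\in\cI_0}\sum_{k=1}^d\frac{\alpha_k}{k}\,\Prb\{R(\bs P_{-i})=k-1\mid P_i\le\alpha_k\}\nonumber\\
&=\frac\alpha d\sum_{i\in\cI_0}\Bigl[1+\sum_{k=1}^{d-1}\{\bar h_{ik}(\alpha_{k+1})-\bar h_{ik}(\alpha_k)\}\Bigr].\label{eq:loo}
\end{align}

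\begin{definition}[\citealp{GhoshSarkar2025,GhoshSarkar2026}]
A null $p$-value $P_i$ is \emph{PTDN on a random vector $\bs U$ over $(0,a)$} if $\Prb\{P_i\le u,\ \psi(\bs U)\le y\}/u$ is nonincreasing in $u\in(0,a)$, for every coordinatewise nondecreasing $\psi$ and every $y$.
\end{definition}

For $b\in(0,1)$, define the \emph{censored} $p$-value $P_j^{[b]}$ to be $P_j$ if $P_j\le b$, and $1$ otherwise. BH does not distinguish between $p$-values above $\alpha$, so $R(\bs P_{-i})$ is a nonincreasing function of $\bs P_{-i}^{[\alpha]}$.

\subsection{Two basic lemmas}

Fix $i\in\cI_0$. Let $\epsilon_i$ be the sign of $X_i$, let $B_j=X_j-\rho_{ij}X_i$ for $j\ne i$, and use polar coordinates
\[
(|X_i|,\sqrt V)=D_i(\cos\Theta_i,\sin\Theta_i),\qquad 0<\Theta_i<\pi/2 .
\]
Then $\Theta_i$, $D_i$, $\epsilon_i$ and $\bs B$ are independent, $D_i^2\sim\chi^2_{\nu+1}$, and $\Theta_i$ has density proportional to $\sin^{\nu-1}\theta$. Let $\theta(\cdot)$ be the quantile function of $\Theta_i$. We have $\Theta_i=\theta(P_i)$ and $\cot\theta(u)=c(u)$. Since the density is nondecreasing, $\theta(\cdot)$ is concave.

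With $\epsilon_i$ and $\bs B$ held fixed, the other statistics are functions of $(x,s)=(|X_i|,\sqrt V)$:
\[
Q_j(x,s)=|B_j+\epsilon_i\rho_{ij}x|/s .
\]
If $D_i$ is also held fixed, they are functions of $P_i$ alone. We then write $P_j^{[b]}(p)$ for the value of $P_j^{[b]}$ at $P_i=p$.

\begin{lemma}\label{lem:mono}
Let $j\ne i$.
\begin{enumerate}
\item[(i)] Suppose that $x_1\ge x_0\ge0$, $0<s_1\le s_0$, $c\ge0$ and $|\rho_{ij}|(x_1-x_0)\le c(s_0-s_1)$. If $Q_j(x_0,s_0)\ge c$, then $Q_j(x_1,s_1)\ge Q_j(x_0,s_0)$.
\item[(ii)] If $0<p<p'<1$ and $|\rho_{ij}|\le c(b)\,c\{(p+p')/2\}$, then $P_j^{[b]}(p)\le P_j^{[b]}(p')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $q=Q_j(x_0,s_0)\ge c$. By the triangle inequality,
\[
s_1Q_j(x_1,s_1)\ge qs_0-|\rho_{ij}|(x_1-x_0)\ge qs_0-q(s_0-s_1)=qs_1 .
\]
(ii) Let $(x_0,s_0)$ and $(x_1,s_1)$ be the points of radius $D_i$ with angles $\theta(p')$ and $\theta(p)$, respectively. Then
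\begin{equation}\label{eq:chord}
\frac{s_0-s_1}{x_1-x_0}=\cot\frac{\theta(p)+\theta(p')}{2}.
\end{equation}
By concavity of $\theta(\cdot)$, this is at least $c\{(p+p')/2\}$. If $P_j^{[b]}(p')=1$ there is nothing to prove. Otherwise $Q_j(x_0,s_0)\ge c(b)$, and (i) applies with $c=c(b)$.
\end{proof}

The lemma compares two effects of decreasing $P_i$. The numerator of $T_j$ may move toward zero, which is what destroys PRDS for $z$-tests. But the common denominator also shrinks, and this effect prevails once both statistics are large enough. The next lemma shows that the threshold cannot be improved.

\begin{lemma}\label{lem:converse}
Let $\mu_i=0$, $a,b\in(0,1)$ and $|\rho_{ij}|>c(a)c(b)$. Then $\Prb(P_i\le a\mid P_j>b)\to1$ as $\mu_j\to\infty$.
\end{lemma}

\begin{proof}
Put $\rho=|\rho_{ij}|$, $c=c(b)$, $\omega=\sqrt{1-\rho^2}$, $m=\mu_j$, and
\begin{equation}\label{eq:g}
g(\theta)=\rho\cos\theta+c\sin\theta .
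\end{equation}
On $[0,\pi/2]$, this function increases to its maximum $g_*=\sqrt{\rho^2+c^2}$ at the angle $\theta_*$ with $\cot\theta_*=\rho/c$, and then strictly decreases. The hypothesis says that $\theta(a)>\theta_*$. Hence $g_a:=g\{\theta(a)\}<g_*$.

Write $X_j=m+\rho_{ij}X_i+\omega Z$, with $Z$ standard normal and independent of $(X_i,V)$. If $P_j>b$ and $P_i>a$, then $|X_j|<c\sqrt V$ and $g(\Theta_i)\le g_a$. It follows that
\[
m<D_i\,g(\Theta_i)+\omega|Z|\le\sqrt{g_a^2+\omega^2}\,\sqrt{D_i^2+Z^2}.
\]
Since $D_i^2+Z^2\sim\chi^2_{\nu+2}$,
\[
\log\Prb(P_i>a,\ P_j>b)\le-\frac{m^2}{2(g_a^2+\omega^2)}+o(m^2).
\]
On the other hand, with $s=cm/(1+c^2)$ and $m$ large,
\[
\log\Prb(P_j>b)\ge\log\Prb(cs-1\le X_j\le cs)+\log\Prb(\sqrt V>s)=-\frac{m^2}{2(1+c^2)}+o(m^2).
\]
The result follows because $g_a^2+\omega^2<g_*^2+\omega^2=1+c^2$.
\end{proof}

\section{A necessary and sufficient condition for BH}\label{sec:exact}

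We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\nu\ge1$, $\alpha\in(0,1)$, and let $\bs\Sigma$ be any correlation matrix. For two-sided $t$-tests, the following are equivalent.
\begin{enumerate}
\item[(a)] $\FDR_{\BH}\le\pi_0\alpha$ for every $\bs\mu\in\mathbb R^d$.
\item[(b)] For every $\bs\mu\in\mathbb R^d$ and $i\in\cI_0$, $P_i$ is PTDN on $\bs P_{-i}^{[\alpha]}$ over $(0,\alpha_{d-1})$.
\item[(c)] Condition \eqref{eq:condition} holds; that is, $|\rho_{ij}|\le c(\alpha)c(\alpha_{d-1})$ for all $i\ne j$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(c) implies (b) and (a).} Fix $i\in\cI_0$ and condition on $(D_i,\epsilon_i,\bs B)$. The $p$-value $P_i$ is still uniform. By Lemma~\ref{lem:mono}(ii),
\begin{equation}\label{eq:path}
\bs P^{[\alpha]}_{-i}(p)\le\bs P^{[\alpha]}_{-i}(p')\qquad\text{whenever }p<p'\text{ and }p+p'\le2\alpha_{d-1}.
\end{equation}
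In particular, for nondecreasing $\psi$, the indicator of $\psi\{\bs P_{-i}^{[\alpha]}(p)\}\le y$ is nonincreasing in $p\in(0,\alpha_{d-1})$. Its average over $(0,u)$ is therefore nonincreasing in $u$. Taking expectations gives (b).

For (a), fix $k$, and let $E$ be the set of values of $P_i$ at which $R(\bs P_{-i})\ge k$. Let $e_l$ be the Lebesgue measure of $E\cap(\alpha_{l-1},\alpha_l)$. For $1\le l\le d-1$, \eqref{eq:path} shows that the reflection $p'\mapsto2\alpha_l-p'$ maps $E\cap(\alpha_l,\alpha_{l+1})$ into $E\cap(\alpha_{l-1},\alpha_l)$. Hence $e_1\ge\dots\ge e_d$, and so
\[
\frac{e_1+\dots+e_{k+1}}{\alpha_{k+1}}\le\frac{e_1+\dots+e_k}{\alpha_k}.
\]
Taking expectations gives $\bar h_{ik}(\alpha_{k+1})\le\bar h_{ik}(\alpha_k)$. Now (a) follows from \eqref{eq:loo}.

\emph{(a) implies (c).} Suppose that $|\rho_{ij}|>c(\alpha)c(\alpha_{d-1})$. Take $\mu_i=0$ and $\mu_j=m>0$, and let all other means tend to infinity. In the limit, $H_i$ is rejected with $R=d$ when $P_i,P_j\le\alpha$, and with $R=d-1$ when $P_i\le\alpha_{d-1}$ and $P_j>\alpha$. By bounded convergence, the FDR tends to
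\begin{align*}
&\frac{\Prb(P_i\le\alpha,\ P_j\le\alpha)}{d}+\frac{\Prb(P_i\le\alpha_{d-1},\ P_j>\alpha)}{d-1}\\
&\qquad\ge\frac\alpha d+\Prb(P_j>\alpha)\left\{\frac{\Prb(P_i\le\alpha_{d-1}\mid P_j>\alpha)}{d-1}-\frac1d\right\}.
\end{align*}
By Lemma~\ref{lem:converse}, the term in braces is positive for large $m$. The FDR then exceeds $\alpha/d=\pi_0\alpha$ when the other means are large but finite.

\emph{(b) implies (c).} Under the same supposition, choose $a<a'<\alpha_{d-1}$ with $|\rho_{ij}|>c(\alpha)c(a)$, and take $\mu_i=0$. By Lemma~\ref{lem:converse}, $\Prb(P_i\le u,P_j>\alpha)/u$ is strictly larger at $u=a$ than at $u=a'$ when $\mu_j$ is large. Its complement $\Prb(P_i\le u,P_j^{[\alpha]}\le\alpha)/u$ is then strictly smaller at $a$ than at $a'$, so (b) fails.
\end{proof}

The right side of \eqref{eq:condition} decreases to $t_\nu(\alpha)^2/\nu$ as $d\to\infty$. This yields a statement that is uniform in the dimension.

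\begin{corollary}\label{cor:all}
BH satisfies $\FDR_{\BH}\le\pi_0\alpha$ for every $d$, $\bs\Sigma$ and $\bs\mu$ if and only if $t_\nu(\alpha)^2\ge\nu$.
\end{corollary}

\begin{remark}
(i) Censoring is essential. Suppose that $P_i$ is PTDN on the uncensored $\bs P_{-i}$ over $(0,a)$, for some $a<1$ and all $\bs\mu$ with $\mu_i=0$. The last step of the proof gives $|\rho_{ij}|\le c(a)c(b)$ for every $b<1$, and hence $\rho_{ij}=0$. Since PRDS implies PTDN \citep{GhoshSarkar2026}, neither condition, in its usual form, holds for all $\bs\mu$ unless $\bs\Sigma=\bs I_d$.

(ii) Condition \eqref{eq:condition} is inherited by subfamilies of hypotheses. Under it, the test of \citet{Simes1986} has level $\alpha$ for every intersection hypothesis. The procedures of \citet{Hochberg1988} and \citet{Hommel1988} therefore control the familywise error rate at level $\alpha$.
\end{remark}

\section{Dependence-adaptive bounds beyond the threshold}\label{sec:bounds}

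\subsection{An upper bound free of the dimension}

When \eqref{eq:condition} fails, monotonicity along circles is lost. It can be recovered by shrinking the radius $D_i$ as the angle decreases. The cost is the total variation distance between $D_i$ and a multiple of it.

\begin{theorem}\label{thm:upper}
Let $\rho_i=\max_{j\ne i}|\rho_{ij}|$ and $c=t_\nu(\alpha)/\sqrt\nu$. For every $d$, $\nu$, $\alpha$, $\bs\Sigma$ and $\bs\mu$,
\[
\FDR_{\BH}\le\frac\alpha d\sum_{i\in\cI_0}C_\nu(\alpha,\rho_i),\qquad
C_\nu(\alpha,\rho)=1+\frac12\sqrt{\frac{\nu+1}{\pi}}\,\log\left\{1+\frac{(\rho-c^2)_+^2}{c^2(1+\rho)^2}\right\}.
\]
\end{theorem}

\begin{proof}
Fix $i\in\cI_0$ and put $\rho=\rho_i$. Take $g$, $g_*$ and $\theta_*$ as in \eqref{eq:g}, and define
\[
\Delta(\theta)=\log\frac{g_*}{g(\max\{\theta,\theta_*\})},\qquad h_k(\theta)=\Prb\{R(\bs P_{-i})\ge k\mid\Theta_i=\theta\}.
\]
Let $\theta<\theta'$ and $a=\min\{1,g(\theta')/g(\theta)\}$. Since $g$ increases up to $\theta_*$ and decreases afterward, $\log(1/a)\le\Delta(\theta')-\Delta(\theta)$.

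Consider the points $(x_0,s_0)=D_i(\cos\theta',\sin\theta')$ and $(x_1,s_1)=aD_i(\cos\theta,\sin\theta)$. Clearly $s_1\le s_0$. We have $x_1\ge x_0$ because both $\cos\theta$ and $\cos\theta/g(\theta)=1/(\rho+c\tan\theta)$ are decreasing. Also $\rho x_1+cs_1\le\rho x_0+cs_0$, by the choice of $a$. By Lemma~\ref{lem:mono}(i), moving from the first point to the second cannot increase any $P_j^{[\alpha]}$, and so cannot decrease $R(\bs P_{-i})$. As $D_i$ is independent of $(\Theta_i,\epsilon_i,\bs B)$,
\[
h_k(\theta')\le h_k(\theta)+d_{\mathrm{TV}}(aD_i,D_i).
\]

Let $n=(\nu+1)/2$. The density of $\log D_i$ is unimodal with maximum $2n^ne^{-n}/\Gamma(n)$. By Stirling's lower bound, this maximum is at most $M=\sqrt{(\nu+1)/\pi}$. Translating such a density by $y$ changes it by at most $M|y|$ in total variation distance. Therefore
\[
h_k(\theta')-h_k(\theta)\le M\{\Delta(\theta')-\Delta(\theta)\},
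\]
which says that $h_k-M\Delta$ is nonincreasing.

Put $\bar\Delta(u)=u^{-1}\int_0^u\Delta\{\theta(p)\}\,dp$. Averaging shows that $\bar h_{ik}-M\bar\Delta$ is nonincreasing as well. Hence
\[
\sum_{k=1}^{d-1}\{\bar h_{ik}(\alpha_{k+1})-\bar h_{ik}(\alpha_k)\}\le M\{\bar\Delta(\alpha)-\bar\Delta(\alpha_1)\}\le M\Delta\{\theta(\alpha)\}.
\]
If $\rho\le c^2$, then $\theta(\alpha)\le\theta_*$ and the right side is zero. Otherwise $g\{\theta(\alpha)\}=c(1+\rho)/\sqrt{1+c^2}$ gives
\[
e^{2\Delta\{\theta(\alpha)\}}=\frac{(\rho^2+c^2)(1+c^2)}{c^2(1+\rho)^2}=1+\frac{(\rho-c^2)^2}{c^2(1+\rho)^2}.
\]
Substituting in \eqref{eq:loo} completes the proof.
\end{proof}

The factor $C_\nu(\alpha,\rho)$ is nondecreasing in $\rho$. Thus BH at any level $\widetilde\alpha$ with $\widetilde\alpha\,C_\nu(\widetilde\alpha,1)\le\alpha$ controls the FDR at $\alpha$ without any knowledge of $\bs\Sigma$.

\subsection{The worst-case FDR}

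The violations in Theorem~\ref{thm:main} use a single true null and do not push the FDR above $\alpha$. One might therefore hope that $\FDR_{\BH}\le\alpha$ persists well beyond the threshold of Corollary~\ref{cor:all}. For small $\alpha$ it does not. Let $\mathcal W_\nu(\alpha)$ be the supremum of $\FDR_{\BH}$ over all $d$, all $\bs\mu$ and all positive definite $\bs\Sigma$.

\begin{theorem}\label{thm:worst}
Let $z=t_\nu(\alpha)$ and $\Lambda=z(1-z^2/\nu)_+^2$. There is an absolute constant $\kappa>0$ such that
\begin{enumerate}
\item[(i)] $\mathcal W_\nu(\alpha)=\alpha$ if $z^2\ge\nu$;
\item[(ii)] $\mathcal W_\nu(\alpha)\le\alpha(1+\Lambda)$ if $z^2\ge\nu/4$;
\item[(iii)] $\mathcal W_\nu(\alpha)\ge\kappa\,\alpha(1+\Lambda)$ for all $\nu$ and $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Testing a single true null shows that $\mathcal W_\nu(\alpha)\ge\alpha$, so (i) follows from Corollary~\ref{cor:all}. For (ii), apply Theorem~\ref{thm:upper} with $\rho=1$, using $\log(1+y)\le y$, $4c^2\ge1$ and $\sqrt{(\nu+1)/\pi}\le\sqrt\nu\le2z$.

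For (iii), we may assume that $\Lambda$ exceeds a large absolute constant. Put $\eta=(1-z^2/\nu)/3$, so that $\Lambda=9\eta^2z$. Then $\eta^2z$, $\eta z$, $z$ and $\nu$ are all large, which we use without further comment. Set
\[
\lambda=1-\eta,\qquad \bar z=(1+\eta/100)z,\qquad N=\lfloor\eta^2z/7200\rfloor-1,\qquad z_l=z+72l/\eta\quad(1\le l\le N).
\]
Then $z_N+1\le\bar z$ and $\bar z^2/\nu\le1-2\eta$.

\emph{Step 1: tail estimates.} Let $f$ be the Student density, $u(t)=2\int_t^\infty f$, and $u_l=u(z_l)$. Differentiation verifies that
\begin{equation}\label{eq:mills}
\frac{(1+t^2/\nu)f(t)}{t}=\int_t^\infty(1+s^{-2})f(s)\,ds .
\end{equation}
Hence $t/2\le-u'(t)/u(t)\le2t$ for $1\le t\le\sqrt\nu$. Since $u(z)=\alpha$, this gives
\begin{equation}\label{eq:tails}
u(t+1)\le u(t)/4\quad(z\le t\le\bar z-1),\qquad u_N\ge\alpha e^{-0.03\eta z^2}.
\end{equation}

\emph{Step 2: the model.} Define $G(s,t)=(s+\lambda t)/\sqrt{1+t^2/\nu}$. It increases in $s$, and for $s,t\in[0,\bar z]$,
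\begin{equation}\label{eq:slope}
\frac{\partial G}{\partial t}=\frac{\lambda-st/\nu}{(1+t^2/\nu)^{3/2}}\in[\eta/3,\,1].
\end{equation}
So the numbers $m_l=G(z_l,z_l)+11$ increase with $l$. Choose $d$ with $du_N/\alpha\ge2$. Put $n_l=\lceil du_l/\alpha\rceil$ for $l\le N$, and $n_{N+1}=0$. By \eqref{eq:tails}, $d\ge8$ and $n_1\le d/2$.

Let $W,\xi_1,\xi_2,\dots$ be standard normal variables, independent of each other and of $V$. There are $d-n_1$ null coordinates
\[
X_i=\lambda W+\sqrt{1-\lambda^2}\,\xi_i .
\]
The non-null coordinates form $N$ groups. Group $l$ has $n_l-n_{l+1}$ members, all equal to $m_l-W$. The correlation matrix is singular, but this is harmless. Almost surely no $p$-value equals a critical constant, so the FDR under $(1-\varepsilon)\bs\Sigma+\varepsilon\bs I_d$ converges to that under $\bs\Sigma$ as $\varepsilon\to0$.

\emph{Step 3: a typical event.} Fix a null $i$ and $l\le N$, and condition on $T_i=t\in[z_l,z_l+1]$. Put
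\[
\hat\sigma=\sqrt{V/\nu}=D_i/\sqrt{\nu+t^2},\qquad Z=W-\lambda X_i .
\]
The pair $(D_i,Z)$ is independent of $T_i$. We have $\E Z^2\le1$ and $\E(D_i-\sqrt\nu)^2\le\E(D_i^2-\nu)^2/\nu\le3$. Thus the event $A=\{|Z|\le4,\ |D_i-\sqrt\nu|\le4\}$ has probability at least $3/4$. On $A$ we have $0.7\le\hat\sigma\le2$. Since $W=Z+\lambda t\hat\sigma$, we also have
\begin{equation}\label{eq:approx}
|W+s\hat\sigma-G(s,t)|\le4+\frac{8t}{\sqrt{\nu+t^2}}\le10\qquad(0\le s\le t).
\end{equation}

\emph{Step 4: the non-null statistics on $A$.} If $j$ belongs to a group $k\ge l$, then \eqref{eq:slope} and \eqref{eq:approx} give $X_j\ge m_l-W\ge z_l\hat\sigma$. So at least $n_l$ $p$-values are at most $u_l\le\alpha_{n_l}$. Since $P_i\le u_l$, BH rejects $H_i$.

If $j$ belongs to a group $k<l$, then $G(z_k,t)\ge G(z_k,z_k)+24$ by \eqref{eq:slope}. Hence \eqref{eq:approx} gives $X_j\le z_k\hat\sigma-3<(z_k-1)\hat\sigma$. Moreover $X_j>0$, because $W\le G(0,t)+10$ and $G(0,t)\le G(z_k,z_k)$. By \eqref{eq:tails},
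\begin{equation}\label{eq:coarse}
P_j>u(z_k-1)\ge4u_k .
\end{equation}

\emph{Step 5: the other null statistics.} Let $\delta=1-\lambda^2\ge\eta$. On $A$,
\[
z\hat\sigma-\lambda|W|\ge(z-\lambda^2\bar z)\hat\sigma-4\ge0.69\,\delta z-4\ge\delta z/2 .
\]
Given $(W,\xi_i,V)$, each other null $p$-value is therefore at most $\alpha$ with probability at most $e^{-\delta z^2/8}$. By \eqref{eq:tails}, this is at most $u_N/(8\alpha)$. By Markov's inequality, with conditional probability at least $3/4$, the number of null $p$-values at most $\alpha$ does not exceed $1+du_N/(2\alpha)\le du_N/\alpha$.

\emph{Step 6: conclusion.} Given $T_i=t$, the events of Steps 3 and 5 both occur with probability at least $1/2$. When they do, let $k$ be the smallest index of a rejected group. Then $R\le n_k+du_N/\alpha\le3du_k/\alpha$, so every rejected $p$-value is at most $3u_k$. By \eqref{eq:coarse}, this forces $k\ge l$. Thus $H_i$ is rejected and $R\le3du_l/\alpha$.

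The intervals $[z_l,z_l+1]$ are disjoint, and $\Prb(z_l\le T_i\le z_l+1)\ge3u_l/8$. Summing over $l$ and over at least $d/2$ nulls,
\[
\FDR_{\BH}\ge\frac d2\sum_{l=1}^N\frac{3u_l}{8}\cdot\frac12\cdot\frac{\alpha}{3du_l}=\frac{N\alpha}{32}.
\]
Since $N$ is at least an absolute multiple of $\Lambda$, (iii) follows.
\end{proof}

\begin{remark}\label{rem:worst}
(i) By \eqref{eq:mills}, $u(\sqrt\nu)\sim2^{1-\nu/2}/\sqrt{\pi\nu}$, and $\alpha\le(1+z^2/\nu)^{-(\nu-1)/2}$ when $z\ge1$. Fix $\varepsilon>0$ and let $\alpha$ be small. If $\nu\le(2-\varepsilon)\log_2(1/\alpha)$, the worst-case FDR is exactly $\alpha$. If $\nu\ge(2+\varepsilon)\log_2(1/\alpha)$, then $z^2/\nu$ is bounded away from $1$, and $z$ exceeds the normal critical value. The worst-case FDR is then at least of order $\alpha\sqrt{\log(1/\alpha)}$.

(ii) \citet{GhoshSarkar2026} asked whether a covariance-adaptive bound can recover the order $\alpha\sqrt{\log(1/\alpha)}$ of \citet{Lei2026}. For $t$-tests with $z^2/\nu$ in a compact subset of $(0,1)$, Theorem~\ref{thm:upper} does so for all correlation matrices, and Theorem~\ref{thm:worst} shows that this order is attained.

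(iii) For fixed $\alpha$, the factor $C_\nu(\alpha,1)$ has order $\sqrt\nu\log\nu$. At most the logarithm can be removed. To see this, use the construction above at a level $\alpha'$ such that $t_\nu(\alpha')^2\in[\nu/3,\nu/2]$ and $\alpha/\alpha'$ is an integer. Add $(\alpha/\alpha'-1)d$ copies of one independent coordinate with mean $1$. On $A$, their $p$-value exceeds $\alpha$ with probability bounded away from zero. When it does, BH at level $\alpha$ acts as BH at level $\alpha'$ on the original family. The FDR is thus at least of order $\alpha'\sqrt\nu$, while $\pi_0\alpha\le\alpha'$.
\end{remark}

\section{Arbitrary degrees of freedom}\label{sec:screen}

Lemma~\ref{lem:mono} shows that any excess FDR comes from rejecting moderate statistics. Forbidding those rejections gives exact control without lowering the level. We state this for general linear hypotheses.

Let $\bs Y\sim N_p(\bs\zeta,\sigma^2\bs I_p)$ be independent of $V\sim\sigma^2\chi^2_\nu$. This is the canonical form of the normal linear model. For nonzero orthogonal projections $\bs\Pi_1,\dots,\bs\Pi_d$, consider $H_i:\bs\Pi_i\bs\zeta=\bs0$. Let $P_i$ be the $p$-value of the $F$-test, which rejects for large values of $Q_i=\|\bs\Pi_i\bs Y\|/\sqrt V$. Let $r_{ij}\le1$ be the operator norm of $\bs\Pi_i\bs\Pi_j$. Projections of rank one give two-sided $t$-tests, with $r_{ij}=|\rho_{ij}|$.

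\begin{definition}[Screened BH]
Fix $b_1,\dots,b_d\ge0$ with $b_ib_j\ge r_{ij}$ for all $i\ne j$. Let $P_i^*=P_i$ if $Q_i\ge b_i$, and $P_i^*=1$ otherwise. Apply BH at level $\alpha$ to $P_1^*,\dots,P_d^*$.
\end{definition}

\begin{theorem}\label{thm:screen}
Screened BH has $\FDR\le\pi_0\alpha$ for all $d$, $\nu$, $\alpha$, $\bs\zeta$ and $\sigma$.
\end{theorem}

\begin{proof}
Fix $i\in\cI_0$. Write $\bs\Pi_i\bs Y=x\bs e$ with $x>0$ and $\|\bs e\|=1$, and write $(x,\sqrt V)=D(\cos\Theta,\sin\Theta)$. By spherical symmetry, $\Theta$ is independent of $(D,\bs e,\bs Y-\bs\Pi_i\bs Y)$. The $p$-value $P_i$ is an increasing function of $\Theta$, and $Q_i\ge b_i$ is equivalent to $P_i\le a_i$ for some $a_i>0$.

Hold $(D,\bs e,\bs Y-\bs\Pi_i\bs Y)$ fixed. Then $\|\bs\Pi_j\bs Y\|$ is an $r_{ij}$-Lipschitz function of $x$, which is all that the proof of Lemma~\ref{lem:mono}(i) uses. For two angles whose cotangents are at least $b_i$, the ratio in \eqref{eq:chord} is at least $b_i$. Lemma~\ref{lem:mono}(i) with $c=b_j$ then shows that $P_j^*$ is nondecreasing in $P_i\in(0,a_i]$. Consequently $\bar h^*_k(u)=\Prb\{R(\bs P^*_{-i})\ge k\mid P_i\le u\}$ is nonincreasing on $(0,a_i]$.

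Put $\beta_k=\min(\alpha_k,a_i)$, so that $P_i^*\le\alpha_k$ exactly when $P_i\le\beta_k$. As in \eqref{eq:loo}, the contribution of $H_i$ to the FDR is
\[
\sum_{k=1}^d\frac{\beta_k}{k}\,\Prb\{R(\bs P^*_{-i})=k-1\mid P_i\le\beta_k\}
\le\frac\alpha d\Bigl[1+\sum_{k=1}^{d-1}\{\bar h_k^*(\beta_{k+1})-\bar h_k^*(\beta_k)\}\Bigr]\le\frac\alpha d .\qedhere
\]
\end{proof}

\begin{remark}
The choice $b_i=1$ requires no information about the dependence. It permits a rejection when the hypothesis sum of squares is at least the residual sum of squares. For $t$-tests with known correlations, the choice $b_i=\sqrt{\rho_i}$ gives the floor $|T_i|\ge\sqrt{\nu\rho_i}$. Screened BH makes exactly the same rejections as BH whenever all the BH rejections pass the screen. In particular, unmodified BH is valid if every floor lies below the corresponding level-$\alpha$ critical value.
\end{remark}

\section{Numerical illustrations}\label{sec:numerical}

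The values in this section are evaluations of the preceding formulas at tabulated quantiles. By Corollary~\ref{cor:all}, BH is valid for all correlation matrices when $\nu$ is at most $4$, $5$, $10$ and $16$ at the levels $0.10$, $0.05$, $0.01$ and $0.001$, respectively.

Table~\ref{tab:bounds} considers $\alpha=0.05$. Its second column gives the largest absolute correlation for which the classical bound holds in every dimension. The other columns bound the inflation beyond that point. For comparison, the harmonic factor of \citet{BY2001} is $5.19$ for $d=100$ and $7.49$ for $d=1000$.

\begin{table}[ht]
\centering
\begin{tabular}{rcccc}
\toprule
$\nu$ & $\min\{1,t_\nu(\alpha)^2/\nu\}$ & $C_\nu(\alpha,0.25)$ & $C_\nu(\alpha,0.5)$ & $C_\nu(\alpha,1)$\\
\midrule
5 & 1 & 1 & 1 & 1\\
10 & 0.496 & 1 & 1.01 & 1.12\\
20 & 0.217 & 1.01 & 1.20 & 1.69\\
30 & 0.139 & 1.09 & 1.55 & 2.34\\
60 & 0.066 & 1.62 & 2.79 & 4.20\\
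\bottomrule
\end{tabular}
\caption{Correlation thresholds (rounded down) and inflation bounds (rounded up) at $\alpha=0.05$.}
\label{tab:bounds}
\end{table}

As an example, take $\nu=20$. BH at level $0.03$ has FDR below $0.046$ for any number of $t$-tests with any correlations, whereas the harmonic correction for $1000$ tests uses level $0.0067$. If all absolute correlations are at most $1/2$, BH may instead be run at the full level $0.05$ with the floor $|T_i|\ge\sqrt{10}$, which corresponds to a $p$-value of about $0.005$. For $F$-tests with at least $9$ numerator degrees of freedom each, the floor $b_i=1$ lies below the level-$0.05$ critical value. Unmodified BH is then valid however the hypotheses overlap.

\section{Discussion}\label{sec:discussion}

For two-sided $t$-tests, the classical FDR bound for BH is decided by a single comparison between the largest absolute correlation and the two smallest critical values. The equivalence with PTDN supports the view of \citet{GhoshSarkar2026} that tail dependence is the relevant notion for BH. Once the $p$-values that BH ignores are censored, PTDN is necessary as well as sufficient in this model. The results also show that estimating the variance helps FDR control, because the common denominator supplies positive dependence that $z$-tests lack. This help fades as $\nu$ grows, and at conventional levels the guarantee for all correlation matrices requires few degrees of freedom.

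Some questions are left open. Our upper and lower bounds on the worst-case FDR do not match when $t_\nu(\alpha)^2$ is much smaller than $\nu$, where the problem approaches that of $z$-tests. We do not know whether the logarithm in Remark~\ref{rem:worst}(iii) is needed, nor the exact finite-sample boundary for the weaker requirement $\FDR\le\alpha$. Finally, the argument relies on a shared variance estimate. It does not apply to statistics studentized separately by the diagonal entries of a Wishart matrix.

\begin{thebibliography}{99}

\bibitem[Benjamini(2010)]{Benjamini2010}
Benjamini, Y. (2010). Discovering the false discovery rate. \emph{J. R. Stat. Soc. Ser. B}, 72, 405--416.

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. Ser. B}, 57, 289--300.

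\bibitem[Benjamini and Yekutieli(2001)]{BY2001}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29, 1165--1188.

\bibitem[Block et al.(2013)]{Block2013}
Block, H. W., Savits, T. H., Wang, J. and Sarkar, S. K. (2013). The multivariate-$t$ distribution and the Simes inequality. \emph{Statist. Probab. Lett.}, 83, 227--232.

\bibitem[Dobriban(2026)]{Dobriban2026}
Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Embrechts et al.(2002)]{Embrechts2002}
Embrechts, P., McNeil, A. J. and Straumann, D. (2002). Correlation and dependence in risk management: properties and pitfalls. In \emph{Risk Management: Value at Risk and Beyond}, 176--223. Cambridge University Press.

\bibitem[Fithian and Lei(2022)]{FithianLei2022}
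Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.}, 50, 3091--3118.

\bibitem[Ghosh and Sarkar(2025)]{GhoshSarkar2025}
Ghosh, D. and Sarkar, S. K. (2025). Dependence-aware false discovery rate control in two-sided Gaussian mean testing. Preprint.

\bibitem[Ghosh and Sarkar(2026)]{GhoshSarkar2026}
Ghosh, D. and Sarkar, S. K. (2026). Further results on controlling the false discovery rate in two-sided Gaussian mean testing. arXiv:2608.21267.

\bibitem[Gou and Tamhane(2018)]{GouTamhane2018}
Gou, J. and Tamhane, A. C. (2018). Hochberg procedure under negative dependence. \emph{Statist. Sinica}, 28, 339--362.

\bibitem[Hochberg(1988)]{Hochberg1988}
Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. \emph{Biometrika}, 75, 800--802.

\bibitem[Hommel(1988)]{Hommel1988}
Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. \emph{Biometrika}, 75, 383--386.

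\bibitem[Lei(2026)]{Lei2026}
Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[Reiner-Benaim(2007)]{ReinerBenaim2007}
Reiner-Benaim, A. (2007). FDR control by the BH procedure for two-sided correlated tests with implications to gene expression data analysis. \emph{Biom. J.}, 49, 107--126.

\bibitem[Sarkar(2002)]{Sarkar2002}
Sarkar, S. K. (2002). Some results on false discovery rate in stepwise multiple testing procedures. \emph{Ann. Statist.}, 30, 239--257.

\bibitem[Sarkar and Zhang(2025)]{SarkarZhang2025}
Sarkar, S. K. and Zhang, S. (2025). Shifted BH methods for controlling false discovery rate in multiple testing of the means of correlated normals against two-sided alternatives. \emph{J. Statist. Plann. Inference}, 236, 106238.

\bibitem[Shang and Guo(2026)]{ShangGuo2026}
Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini--Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

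\bibitem[Simes(1986)]{Simes1986}
Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika}, 73, 751--754.

\bibitem[Wei(2026)]{Wei2026}
Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

\bibitem[Zhang(2026)]{Zhang2026}
Zhang, X. (2026). Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.

\end{thebibliography}

\end{document}
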